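# The Exact Cost of Comparison-Based Learning in Task Assignment Games for Mobile Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable task assignment in mobile crowdsensing is studied for *ordinal* learning algorithms, which use running cost averages only by comparing them. Under two stated conventions, this class contains the free-sensing algorithm CA-MAB-SFS of Simon et al. with every tuning. The market is fixed but arbitrary, payments are proportional to costs, cost samples are Gaussian with a common variance, and the mean costs are drawn from a continuous density on a cube. The least expected number of unstable slots that an ordinal algorithm can achieve over a known horizon $T$ is proved to be
$$\Big(\sqrt{2/\pi}\;\Gamma+o(1)\Big)\sqrt T\,\ln T .$$
Here $\Gamma$ is the prior density of those ties between two costs across which no assignment stays stable. The lower bound allows centralized control. Cooperating units attain it with a square-root patience rule. If $\Gamma>0$, the optimum over all algorithms is $\Theta(\sqrt T)$, so the logarithm is exactly the price of using comparisons alone.

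## I. Introduction

In mobile crowdsensing, a platform (MCSP) buys measurements from mobile units (MUs). The MUs bid for tasks and the MCSP accepts the lowest bids. An MU finds out what a task costs only by performing it. After an unlucky sample it bids too much, is rejected, and may never correct its estimate.

Simon, Ortiz, Saad and Klein [1] address this with *free sensing*: after enough rejections, an MU offers to work without pay. Their algorithm, CA-MAB-SFS, has an unusual feature. It never asks how large a difference is. It checks which bid is lower and which task looks better, and it counts rejections. This paper determines how far any algorithm with that feature can be improved.

### A. Research Challenges

*1) Near ties:* The regret bound stated in [1] has order $T^{1-c\Delta^2}\log T$ for a utility gap $\Delta$, whereas its experiments average over random markets. In such an average, gaps of every size occur. An ordinal algorithm must decide when to stop exploring without seeing the gap.

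*2) Information hidden in comparisons:* A long history of comparisons does reveal something about magnitudes, and the estimates of third parties can serve as rulers. Moreover, a market with several stable assignments need not resolve every tie. A sharp bound must account for both effects.

### B. Related Works

Earlier results fall into three groups: i) learning in matching markets, ii) bandits with restricted feedback or exploration, and iii) sequential testing.

In the first group, Liu et al. [2] introduced the conflict-avoidance method on which [1] builds. Basu [3] counts unstable rounds and proves an instance-dependent lower bound. Xu et al. [4] find exact regret coefficients under serial dictatorship. These works use the numerical values of rewards. The comparisons in [5] are random draws from a Bradley–Terry model, not comparisons of running averages.

The second group contains the closest work. Maran et al. [6] study a single learner who sees only the ranking of the empirical means. They rule out logarithmic instance-dependent regret, and they obtain $\tilde O(\sqrt T)$ worst-case regret for Gaussian rewards. The idea of judging a gap by how long a ranking persists appears in their work. Their loss is weighted by the gap, and their results give neither a matching-market bound nor a sharp Bayesian rate. Permanent lock-out under greedy selection is analyzed in [7].

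In the third group, Chernoff [8] and Lai [9] treat Bayesian tests for the sign of a mean when the sample sum is visible. Our Theorem 3 adapts their type of boundary and serves only as a benchmark. We also use the Brownian embedding of Robbins and Siegmund [10].

To our knowledge, neither the order $\sqrt T\ln T$ nor its constant was known, even for two MUs and one task.

### C. Contributions

All results concern the Gaussian model of Section II, with the market fixed as $T\to\infty$.

- We prove that every ordinal algorithm has at least $(\sqrt{2/\pi}\,\Gamma-o(1))\sqrt T\ln T$ unstable slots in expectation. The numbers of MUs, task types and tasks are arbitrary.
- We give an ordinal algorithm that approaches this constant. It assumes cooperating, indexed MUs who know $T$ and may disclose their estimates.
- We show that unrestricted algorithms achieve exactly order $\sqrt T$ when $\Gamma>0$.
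- We evaluate $\Gamma$ in examples. With two MUs, one task and $\Gamma>0$, we show that CA-MAB-SFS with fixed parameters has $\Omega(T/\ln T)$ unstable slots, under a stated reading of its pseudocode.

Section II gives the model and Section III the algorithm. Section IV states the bounds, Section V contains the examples, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Mobile Units

There are $K$ MUs and $Z$ task types. In each slot $t=1,\dots,T$, the MCSP offers $q_z\ge1$ tasks of type $z$, and each MU performs at most one task.

A *pair* $i=(k,z)$ consists of an MU and a type. Whenever pair $i$ is assigned, its MU observes an independent cost sample with law $\mathcal N(\theta_i,\sigma^2)$. We measure costs in units of $\sigma$, so that $\sigma=1$. The vector $\theta$ is drawn once from a density $f$ that is continuous on $[a,b]^{KZ}$, with $0<a<b$, and zero elsewhere.

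As in the evaluation of [1], the payment is $1+\delta$ times the cost, with $\delta>0$. The MU's expected utility is $\delta\theta_i$. It therefore prefers a larger $\theta_i$, and prefers any task to none.

### B. Mobile Crowdsensing Platform

For each type, the MCSP accepts the $q_z$ lowest bids, with free offers first, and posts the highest accepted bid. Deadlines do not bind, and earnings exceed all expected payments. The MCSP therefore prefers a smaller $\theta_i$, and prefers any MU to an unfilled task.

### C. Available Information

The *quote* $\hat\theta_i$ is the average of the first $j_i$ samples of pair $i$. The *count* $j_i$ starts at zero, never decreases, and never exceeds the number of samples collected.

**Definition 1.** An *ordinal algorithm* raises counts one step at a time. After each step it is shown the order of the existing quotes, together with a fixed finite set of constants. It chooses assignments and counts using only these orders, the time, and an independent random seed. It may be centralized and may know $f$ and $T$.

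CA-MAB-SFS compares bids with posted bids, compares utility estimates with each other, and triggers free offers by rejections. It is ordinal for every choice of its parameters and counter increments, under two conventions that we adopt:

- As in [2], an accepted MU regards its own type as plausible. It does not compare its new bid with its own previous bid.
- Utility samples are computed from the payment rule, also for tasks done for free.

### D. Problem Formulation: Task Assignment Game

An assignment $\mu$ is a set of pairs respecting the capacities. A pair $(k,z)\notin\mu$ *blocks* $\mu$ if both of the following hold:

- MU $k$ is unassigned or prefers $z$ to its current type.
- Type $z$ has an unfilled task or holds an MU that the MCSP likes less than $k$.

An assignment without a blocking pair is *stable*. This is the notion attained by the deferred acceptance benchmark of [1], and a stable assignment always exists [11]. We study
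$$U(T)=\int f(\theta)\sum_{t=1}^T \mathbb P_\theta(\mu_t\text{ is not stable})\,d\theta .$$

A *comparison* $c=\{i,i'\}$ consists of two distinct pairs and has gap $x_c=\theta_i-\theta_{i'}$. Suppose that $\theta_i=\theta_{i'}$ is the only tie in $\theta$. We call this tie *critical* if no assignment is stable under both ways of resolving it. Define
$$\Gamma_c=\int_{\theta_i=\theta_{i'}} f(\theta)\,\mathbb 1\{\text{the tie is critical}\}\,d\theta_{-i'},\qquad \Gamma=\sum_c\Gamma_c ,$$
where the integral is over the $KZ-1$ free coordinates.

**Lemma 1.** *At a critical tie, the two pairs share an MU or a type. Under either resolution, every stable assignment contains the pair that this shared agent prefers and excludes the other pair.*

*Proof:* See Appendix A. ∎

Every critical tie thus looks locally like two MUs competing for one task. This is why one constant serves all markets.

## III. Ordinal Learning with Square-Root Patience

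Define the *information* of a comparison, and two parameters, by
$$I=\frac{j_ij_{i'}}{j_i+j_{i'}},\qquad F=\frac{\sqrt T}{2},\qquad n_*=\big\lceil\sqrt T(\ln T)^{3/4}\big\rceil .$$
The sign of $\hat\theta_i-\hat\theta_{i'}$ is examined repeatedly. Let $s$ be the information at the first examination of the current run of equal signs. The current sign becomes the *verdict* at the first examination with
$$I\ \ge\ F\sqrt s=\tfrac12\sqrt{sT}. \tag{1}$$
A comparison without a verdict is *open*.

**Algorithm 1 (square-root patience, with an integer $M\ge1$).**

1. Run $n_*$ *frames*. In a frame, every pair is performed, every count is raised by one, and all open comparisons are examined.
2. If at least two comparisons are open, run frames until none is. Then keep an assignment that is stable for the order given by the verdicts.
3. Otherwise, if some assignment is stable for every order consistent with the verdicts, keep it.
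4. Otherwise, the open comparison is a critical tie. Fix a stable assignment for each resolution and repeat the following *block* until there is a verdict.
   - Play the assignment matching the current sign $M^2$ times and the other assignment $M$ times.
   - Raise the counts of their two contested pairs by $M^2$ and $M$, respectively, and examine the comparison.

   Then keep the assignment matching the verdict.

If the verdicts contradict each other, any assignment is kept.

The MUs can run this algorithm with the feedback of [1], given indices and a common clock. To play an assignment, its MUs send offers and the others abstain. A quote is announced in a slot in which its owner sends the only offer, since the MCSP then posts that bid. Including announcements, a frame takes $2KZ$ slots and a block takes $M^2+M+2$.

The $M$ slots of the trailing assignment do the job of free sensing. For large $M$, the information gained is close to the number of tasks done by the trailing MU. Rule (1) then says that an MU which fell behind after about $s$ tasks should continue until it has done about $\frac12\sqrt{sT}$. The counter of [1], by contrast, forgets the past at each acceptance.

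## IV. Regret Bound Analysis

### A. Bounds for Ordinal Algorithms

**Theorem 1.** *In the model of Section II, every ordinal algorithm satisfies*
$$U(T)\ge\Big(\sqrt{2/\pi}\,\Gamma-o(1)\Big)\sqrt T\ln T .$$
*The $o(1)$ term depends only on the market, on $f$, and on the constants in Definition 1.*

*Proof:* See Appendix B. ∎

**Theorem 2.** *In the same model, for each fixed $M$, Algorithm 1 is ordinal and satisfies*
$$U(T)\le\Big(\tfrac{(M+1)(M+2)}{M^2}\sqrt{2/\pi}\,\Gamma+o(1)\Big)\sqrt T\ln T .$$

*Proof:* See Appendix C. ∎

Letting $M\to\infty$ gives
$$\lim_{T\to\infty}\ \inf_{\text{ordinal}}\ \frac{U(T)}{\sqrt T\ln T}=\sqrt{\frac2\pi}\;\Gamma .$$

The intuition is as follows. Suppose a run of equal signs begins at information $s$ and is trusted at information $D$. Averaged over the gap, waiting costs $2D/s$ and mistakes cost $T/(2D)$. The sum is smallest at $D=\frac12\sqrt{sT}$, where it equals $2\sqrt{T/s}$. Such runs begin at rate $(2\pi s)^{-1/2}$. Every scale of $s$ therefore costs the same amount, which produces the logarithm.

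### B. Solution with Numerical Information

**Theorem 3.** *In the same model, if $\Gamma>0$, the infimum of $U(T)$ over all algorithms is $\Theta(\sqrt T)$.*

*Proof:* See Appendix D. ∎

If $f$ is positive on the cube, then $\Gamma>0$ unless $Z=1$ and $q_1\ge K$. For $Z=1$ and $q_1<K$, a tie at the last accepted position is critical. For $Z\ge2$, let one MU be the cheapest for every type and let its two largest costs tie. This MU gets its favorite type in every stable assignment, so the tie is critical.

## V. Examples and Analysis

### A. Uniformly Distributed Costs

Let the $\theta_i$ be independent and uniform on $[a,b]$.

*1) One type with $q<K$ tasks:* A tie is critical exactly when the tied value has rank $q$ among the $K-1$ distinct values. Hence $\Gamma_c=1/((K-1)(b-a))$ for each of the $\binom K2$ comparisons. Restoring $\sigma$, the ordinal optimum is asymptotic to
$$\frac{K\sigma}{b-a}\sqrt{\frac{T}{2\pi}}\,\ln T ,$$
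whatever the value of $q$.

In an unstable slot, one of the $q$ cheapest MUs is unassigned. Their stable regrets in the sense of [1] therefore have an expected sum between $\delta a\,U(T)$ and $q\delta b\,U(T)$. So $\sqrt T\ln T$ is also the optimal ordinal order for that quantity.

*2) Two MUs and two types with one task each:* A tie between the two costs of one MU is critical exactly when it lies below both other costs. A tie between the two costs for one type is critical exactly when it lies above both. Hence $\Gamma=4\sigma/(3(b-a))$. When such a tie lies between the other two costs, it changes the set of stable assignments but contributes nothing to $\Gamma$.

### B. Comparison with the Rejection Counter

In the pseudocode of [1], an MU repeats its last offer with probability $\lambda$. A rejection in slot $t<\epsilon^{\mathrm e}$ adds $1/t$ to a counter, and an acceptance resets it. A counter above $\epsilon^{\mathrm a}$ triggers a free offer.

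**Proposition 1.** *Let $K=2$, $Z=q_1=1$ and $\Gamma>0$. Run CA-MAB-SFS with fixed $\lambda<1$, $\epsilon^{\mathrm a}>0$ and $\epsilon^{\mathrm e}\in[1,\infty]$. Assume that an MU whose plausible set is empty still sends its paid offer. Then*
$$U(T)=\Omega\Big(\frac{T}{1+\ln\min\{T,\epsilon^{\mathrm e}\}}\Big).$$

*Proof:* See Appendix E. ∎

In this market the loss is therefore linear if free sensing stops at a fixed time, and nearly linear otherwise. Ordinal methods can reduce it to order $\sqrt T\ln T$ and no further.

## VI. Conclusion

For Gaussian costs with a continuous prior, we have found the optimal expected number of unstable slots under comparison-based learning, including its constant, in every fixed market. Only ties that leave no assignment stable contribute to the leading term. Exploring each of them up to the geometric mean $\frac12\sqrt{sT}$ is asymptotically optimal. We have not treated non-Gaussian costs or markets that grow with $T$. Whether the constant is attainable with private quotes or an unknown horizon remains open.

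## Appendix A: Proof of Lemma 1 and Preliminaries

**Proof of Lemma 1.** Let $\mu$ be stable under one resolution. Under the other resolution, some pair blocks it. Whether a pair outside $\mu$ blocks depends only on its comparisons with the pairs in $\mu$ that share its MU or type. Only one comparison has changed.

Hence one of the tied pairs lies in $\mu$, the other is the blocking pair, and they share an agent. That agent prefers the blocking pair under the second resolution. It therefore prefers the pair in $\mu$ under the first. ∎

**Brownian facts.** Under $\mathbb P_x$, let $B$ be a Brownian motion with drift $x$ started at zero. Let $\xi,\xi'$ be independent standard normal variables. We use the following standard facts [12].

- **(B1)** At a finite stopping time $N$, the likelihood ratio of $\mathbb P_x$ to $\mathbb P_0$ is $\exp(xB_N-x^2N/2)$.
- **(B2)** From level 1, a motion with drift $x>0$ avoids zero with probability $1-e^{-2x}$. Without drift, its hitting time of zero has density $(2\pi t^3)^{-1/2}e^{-1/(2t)}$.
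- **(B3)** $\mathbb P_0(\text{no zero in }[m,t])=\frac2\pi\arcsin\sqrt{m/t}\le\sqrt{m/t}$.
- **(B4)** $B_t/t=x+\tilde B_{1/t}$ for a standard Brownian motion $\tilde B$. Consequently the last zero $L$ of $B$ has the law of $\xi^2/x^2$, and $\mathbb P_x(L\ge t)\le e^{-tx^2/2}$.

For $0<m<t$, define
$$\mathcal E(m,t)=\int_0^\infty\mathbb P_{-y}(B>0\text{ on }[m,t])\,dy .$$
By (B4), this is the expected positive part of $\min_{[1/t,1/m]}\tilde B$. That minimum has the law of $\xi/\sqrt t-|\xi'|\sqrt{1/m-1/t}$, and its absolute value has the law of $|\xi|/\sqrt m$. Using $v^+=(|v|+v)/2$ gives
$$\mathcal E(m,t)=\frac{1-\sqrt{1-m/t}}{\sqrt{2\pi m}}=\frac{\sqrt m}{2\sqrt{2\pi}\,t}\big(1+O(m/t)\big). \tag{2}$$

**Lemma 2** (Robbins and Siegmund [10]). *Take pairs 1 and 2 with gap $x$. Let their counts start at $(n,n)$ and be raised one step at a time, using only independent randomness and differences between samples already counted. The process can be realized so that*
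$$Y:=I(\hat\theta_1-\hat\theta_2)=B_I .$$
*The differences are then functions of the values of $B$ read so far and of independent randomness whose law does not depend on $x$.*

*Proof:* For fixed counts, $Y$ has mean $xI$ and variance $I$. Its covariance with a difference of two counted samples is $0$ within a pair. For a sample of pair 1 minus a sample of pair 2, it is $I(1/j_1+1/j_2)=1$. Neither value depends on the counts.

So when a count is raised, the increment of $Y$ is independent of all earlier differences and has the Brownian law. The differences are determined by the successive values of $Y$ and the initial within-pair deviations. These deviations are independent of the values of $Y$, and their law does not involve $x$. ∎

## Appendix B: Proof of Theorem 1

Put $n_0=\lceil\ln^2T\rceil$. We first treat a single comparison and then reduce the market to it.

**Lemma 3.** *An observer sees $B$ up to time $n_0$ and afterwards only its sign. It stops at a time $N$ and outputs $D_+,D_-\in[0,T]$ with*
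$$D_++D_-\ge T,\qquad N\le\max\{n_0,\min(D_+,D_-)\}.$$
*For fixed $\eta>0$, uniformly over all such observers,*
$$\Lambda:=\int_0^\eta(\mathbb E_xD_++\mathbb E_{-x}D_-)\,dx\ge\big(\sqrt{2/\pi}-o(1)\big)\sqrt T\ln T .$$

*Proof:* By conditioning on its randomness, we may take the observer to be deterministic. Let $m=T/\ln^3T$ and $p=\mathbb P_0(N<m)$.

**Early stopping.** One of the two events $\{N<m,\ D_\pm\ge T/2\}$, call it $A$, has $\mathbb P_0(A)\ge p/2$. For $|x|\le m^{-1/2}$, (B1) and the Cauchy–Schwarz inequality give
$$\mathbb P_x(A)\ge\mathbb P_0(A)^2e^{-x^2m}\ge p^2/(4e).$$
Thus $\Lambda\ge p^2\sqrt T(\ln T)^{3/2}/(8e)$. This proves the lemma if $p\ge(\ln T)^{-1/5}$, so assume $p<(\ln T)^{-1/5}$.

**Cost of one excursion.** Let $\nu_1$ be the first time that $|B|=1$. Let $\nu_{r+1}$ be the first such time after the zero that follows $\nu_r$.

Fix the path up to $\nu=\nu_r$, where $n_0<\nu\le\min(m,N)$. By symmetry, take $B_\nu=1$. Let $\nu+\tau$ be the next zero, and let $D$ be the value that $D_+$ takes if the sign stays positive. In that case the observer stops by time $D$. Its outputs are therefore the same whenever $\tau>D$.

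We charge two events. All weights below are relative to the $\mathbb P_0$-law of the path up to $\nu$.

*Positive drift.* On $\{\tau=\infty\}$ the loss is $D$. By (B1) and (B2), this contributes
$$D\int_0^\eta e^{x-\nu x^2/2}(1-e^{-2x})\,dx\ge D\int_0^\eta2xe^{-\nu x^2/2}dx=(1-o(1))\frac{2D}{\nu}.$$

*Negative drift.* Put $D'=\max(D,\sqrt{\nu T}/4)$. On $\{D'<\tau<\infty\}$ the loss is at least $T-D$. Apply (B1) at the zero $\nu+\tau$. Since $\nu/D'\to0$ and $D'\to\infty$ uniformly, the contribution is at least
$$(T-D)\int_{D'}^\infty\frac{e^{-1/(2t)}}{\sqrt{2\pi t^3}}\int_0^\eta e^{-(\nu+t)y^2/2}\,dy\,dt=(1-o(1))\frac{T-D}{2D'} .$$

The two contributions sum to at least $(2-o(1))\sqrt{T/\nu}$. If $D\ge\sqrt{\nu T}$, the first alone suffices. Otherwise $T-D=(1-o(1))T$. The second then suffices if $D\le\sqrt{\nu T}/4$, and the arithmetic–geometric mean inequality covers the remaining range.

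Each charged event implies that $N$ lies between $\nu_r$ and the next zero. For a given drift, the events are therefore disjoint. Hence
$$\Lambda\ge(2-o(1))\sqrt T\;\mathbb E_0\sum_{r:\ n_0<\nu_r\le m\wedge N}\nu_r^{-1/2}. \tag{3}$$

**Number of excursions.** Let $C_t=\#\{r:\nu_r\le t\}$. Let $Q_t$ be the stochastic integral of $\operatorname{sgn}B$ against $dB$ over the intervals from each $\nu_r$ to the next zero. It is a $\mathbb P_0$-martingale.

Each completed interval adds $1$ to $C$ and $-1$ to $Q$. Therefore
$$|B_t|-1\le C_t+Q_t\le|B_t| .$$
Optional stopping gives $\mathbb E_0C_{n_0}\le\sqrt{n_0}$ and, for $t\le m$,
$$\mathbb E_0C_{t\wedge N}\ge\mathbb E_0\big[|B_t|;N\ge t\big]-1\ge\big(\sqrt{2/\pi}-\sqrt p\big)\sqrt t-1 .$$
Since $\nu^{-1/2}\ge\frac12\int_\nu^mt^{-3/2}dt$, the expectation in (3) is at least
$$\frac12\int_{n_0}^mt^{-3/2}\,\mathbb E_0(C_{t\wedge N}-C_{n_0})\,dt\ge\frac12\big(\sqrt{2/\pi}-\sqrt p\big)\ln\frac m{n_0}-2 .$$
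Finally, $p\to0$ and $\ln(m/n_0)\sim\ln T$. ∎

**Reduction of the market.** Fix $\eta>0$ and a comparison $\{1,2\}$. Use the coordinates $\ell=(\theta_1+\theta_2)/2$, $x=\theta_1-\theta_2$, and the vector $\theta'$ of the other means. The Jacobian is one.

Generate all sample sequences in advance. Let $\omega$ consist of the seed and the samples of the other pairs. Let $u$ be the pooled average of the first $n_0$ samples of pairs 1 and 2. Neither $u-\ell$ nor the samples of these pairs minus $u$ depend on $\ell$.

Call $(u,\theta',\omega)$ *good* if all of the following hold:

- The tie $\theta_1=\theta_2=u$ is critical.
- The entries of $\theta'$ are more than $\eta$ apart.
- The point $u$ is more than $\eta$ away from $a$, from $b$, from the constants of Definition 1, and from every running average of every other pair.

Almost surely, a good $u$ is also at least $\eta$ away from the entries of $\theta'$, which are the limits of those averages.

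Let $G$ be the event that, for pairs 1 and 2, every running average of at least $n_0$ samples is within $\eta/8$ of its mean. A union bound gives $\mathbb P(G^c)=o(1/T)$.

Suppose that $G$ holds, the triple is good, and $|x|\le\eta/2$. Then $\theta_1$ and $\theta_2$ are within $3\eta/8$ of $u$. Their quotes with count at least $n_0$ are within $\eta/2$ of $u$. Three consequences follow.

1. The order of $\theta$ is a resolution of the critical tie. Also, $\{1,2\}$ has the strictly smallest gap in absolute value, so different comparisons charge disjoint sets of $\theta$.
2. We have $f(\theta)\ge f_\eta(u,\theta')$, where $f_\eta$ is the minimum of $f$ over $\theta_1,\theta_2\in[u-\eta,u+\eta]$.
3. The run is unchanged if $u$ replaces any quote of pair 1 or 2 with count at least $n_0$ whenever that quote is compared with a third pair or a constant.

For fixed $(u,\omega)$, let $\mathcal A$ be the algorithm that always makes the replacement in item 3. It acts arbitrarily if the resulting answers are inconsistent.

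Apply Lemma 2 to $\mathcal A$ with the counts $\max(j_1,n_0)$ and $\max(j_2,n_0)$. While an actual count is below $n_0$, the information is below $n_0$, and $\mathcal A$ uses only differences of counted samples. Afterwards it receives only signs of $B$. Let $N$ be its final information.

By Lemma 1, stability for $x>0$ requires one specified pair to be present and the other absent. Stability for $x<0$ requires the reverse. Let $D_+$ and $D_-$ count the slots of $\mathcal A$ that violate these two requirements. Then $D_++D_-\ge T$.

Each of $D_\pm$ is at least the number of samples of one of the two pairs. Since $I\le\min(j_1,j_2)$, we get $N\le\max\{n_0,\min(D_+,D_-)\}$. So $\mathcal A$ is an observer as in Lemma 3.

For fixed $x$ and fixed noise, the change of variable from $\ell$ to $u$ is a translation. Make this change in $U(T)$, and remove the restriction to $G$ at a cost of $o(1)$. Lemma 3, with $\eta/2$ in place of $\eta$, gives
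$$\liminf_{T\to\infty}\ \inf_{\text{ordinal}}\frac{U(T)}{\sqrt T\ln T}\ge\sqrt{\frac2\pi}\sum_{\{1,2\}}\iint f_\eta(u,\theta')\,\mathbb P_\omega(\text{good})\,du\,d\theta' .$$
The running averages of the other pairs converge, so their closure is almost surely countable. As $\eta\downarrow0$, monotone convergence therefore shows that the sum tends to $\Gamma$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 4.** *Let $B$ be examined at times that start at $1/2$, are spaced between $1/2$ and a constant $h$, and are each determined by the earlier signs. Let $N$ be the time of the verdict under (1). Let $W$ be the event that the verdict differs from the sign of $x$.*

*(i) If $g\ge0$ is bounded, has bounded support, and tends to $g_0$ at zero, then*
$$\int g(x)\big(\mathbb E_xN+T\,\mathbb P_x(W)\big)dx\le\big(\sqrt{2/\pi}\,g_0+o(1)\big)\sqrt T\ln T .$$

*(ii) $T\int\mathbb P_x(W,\,N\le n_*)\,dx=O(\sqrt T\ln\ln T)$.*

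*(iii) For fixed $\eta>0$, $\mathbb P_x(N>n_*/2)=o(1/T)$ uniformly in $|x|\ge\eta$.*

*Proof:* Constants may depend on $h$. Let the examinations continue after the verdict.

**Duration.** A verdict is certain at the first examination with $I\ge F^2$. The final run of equal signs starts by time $L+h$. Hence
$$F/\sqrt2\le N\le\min\big(F^2,\,F\sqrt{L+h}\big)+h .$$
If $N>n_*/2$, then $L$ is at least a constant times $(\ln T)^{3/2}$, and (iii) follows from (B4). By (B4) again,
$$\mathbb E_xN\le\min\big(F^2,\ F\sqrt{2/\pi}/|x|\big)+O(F).$$
Integrating gives
$$\int g(x)\,\mathbb E_xN\,dx\le\big(2\sqrt{2/\pi}\,g_0+o(1)\big)F\ln F. \tag{4}$$

**Runs that survive a zero.** Suppose that $B$ vanishes at a stopping time $\zeta_0$. We claim that, given the past,
$$\mathbb P_0\big(\text{all examinations in }(\zeta_0,\zeta_0+v]\text{ are positive}\big)\le4\sqrt{h/v}. \tag{5}$$

Let $\zeta_r$ be the first zero after the first examination following $\zeta_{r-1}$. The time of that examination is known at $\zeta_{r-1}$, so it is positive with conditional probability $1/2$. The index $R$ of the first nonpositive one thus has mean 2.

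By (B3), the conditional probability that $\zeta_r-\zeta_{r-1}>w$ is at most $\sqrt{h/w}$. So $\min\{1,(\zeta_r-\zeta_{r-1})/v\}$ has conditional mean at most $2\sqrt{h/v}$. On the event in (5), these terms sum to at least 1 over $r\le R$. Markov's inequality proves the claim.

Combining (B3) on $[m,t/2]$ with (5), we obtain for $m\ge1/2$
$$\mathbb P_0(\text{all examinations in }[m,t]\text{ are positive})=O\big(\sqrt{m/t}\big). \tag{6}$$

**Errors at one scale.** By symmetry, take the drift to be $-y<0$. On $W\cap\{t\le N\le2t\}$ we have $B_N>0$, so the likelihood ratio in (B1) is at most $e^{-ty^2/2}$. The decisive run began by time $4t^2/F^2$. The event is empty if this time is below $1/2$. Otherwise (6) bounds its $\mathbb P_0$-probability by $O(\sqrt t/F)$. Integrating over $y$ gives
$$\int_0^\infty\mathbb P_{-y}(W,\ t\le N\le2t)\,dy=O(1/F). \tag{7}$$
There are $O(\ln\ln T)$ dyadic scales between $F/\sqrt2$ and $n_*$. This proves (ii).

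**The constant.** Fix $\beta>1$ and a large constant $A$. Let $s$ be the start of the decisive run. If $s\le\beta A$ or $s>F^2/A$, then $N$ lies in a bounded number of dyadic ranges. By (7), these cases contribute $O(1/F)$.

Cover the remaining values of $s$ by intervals $(m,\beta m]$, where $m$ is a power of $\beta$ in $[A,F^2/A]$. Put $t=F\sqrt m$. For large $A$, we have $\beta m+h\le t/\beta$.

A wrong verdict with $s\in(m,\beta m]$ has three consequences: $B$ has a zero in $[m-h,\beta m]$, $N>t$, and all examinations in $[\beta m,t]$ are positive. There are two cases.

- *$B$ has no zero in $[\beta m,t/\beta]$.* Then $B$ is positive on this interval but not on all of $[m-h,t/\beta]$. By (2), the probability integrated over $y$ is at most
$$\mathcal E(\beta m,t/\beta)-\mathcal E(m-h,t/\beta)=\frac{\beta(\sqrt\beta-1)}{2\sqrt{2\pi}\,F}+O\Big(\frac1{Fm}+\frac{\sqrt m}{F^2}\Big).$$
- *$B$ has a zero in $[\beta m,t/\beta]$.* By (5), the $\mathbb P_0$-probability is $O(t^{-1/2})$. The likelihood ratio at $N$ is at most $e^{-ty^2/2}$. The integrated probability is therefore $O(1/t)=O(1/(F\sqrt m))$.

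All the $O$-terms sum to $O(1/F)$ over $m$. There are at most $2\ln F/\ln\beta+1$ intervals. Adding both signs of the drift and letting $\beta\downarrow1$ gives
$$\int\mathbb P_x(W)\,dx\le(1+o(1))\frac{\ln F}{\sqrt{2\pi}\,F}.$$

A wrong verdict also implies $L\ge F/\sqrt2$. So $\mathbb P_x(W)$ is exponentially small in $F$ outside any fixed neighborhood of zero. Since $T=4F^2$, the term $T\int g(x)\,\mathbb P_x(W)\,dx$ obeys the same bound as (4). Finally, $4F\ln F\sim\sqrt T\ln T$, which proves (i). ∎

**Analysis of Algorithm 1.** For each comparison $c$, consider two tests on its pre-generated samples, each without a time limit.

- The first test uses frames throughout.
- The second is defined when the two pairs share an agent. It uses $n_*$ frames and then blocks, giving $M^2$ samples to the pair that this agent currently prefers.

Each test depends only on the signs of $c$. By Lemma 1, the actual run follows one of them.

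The function $I$ is concave and homogeneous of degree one, hence superadditive. Its partial derivatives are at most 1. A block therefore adds between $M^2/(M+1)$ and $h=M^2+M$ to the information, and a frame adds $1/2$. By Lemma 2, Lemma 4 applies to both tests.

*Step 1.* The frames take $2KZn_*=o(\sqrt T\ln T)$ slots. Every gap has a bounded density. By Lemma 4(ii), wrong verdicts in this step cost $O(\sqrt T\ln\ln T)$. From now on, assume that these verdicts are correct.

*Step 2.* The loss is at most the sum, over distinct $c$ and $c'$, of
$$\min\{T,\ 4KZ\,N_c+T\,\mathbb 1_{W_c}\}\cdot\mathbb 1\{c'\text{ is open after }n_*\text{ frames}\},$$
where $N_c$ and $W_c$ refer to the first test. Fix $\eta>0$. The part with $|x_{c'}|>\eta$ contributes $o(1)$ by Lemma 4(iii).

The gaps $x_c$ and $x_{c'}$ are linearly independent functions of $\theta$, so their joint density is bounded. Restricted to $|x_{c'}|\le\eta$, the density of $x_c$ is thus $O(\eta)$ on a bounded interval. By Lemma 4(i), this part contributes $O(\eta\sqrt T\ln T)$. Since $\eta$ is arbitrary, Step 2 costs $o(\sqrt T\ln T)$.

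*Step 3.* The chosen assignment is stable, so there is no loss.

*Step 4.* Let $c$ be the open comparison. The order of $\theta$ is then a resolution of a critical tie of $c$. Let $g_c$ be the density of $x_c$ restricted to this set of $\theta$. It is bounded and has bounded support. By dominated convergence, it tends to $\Gamma_c$ at zero.

A block that starts with the correct sign has at most $M+2$ unstable slots and adds at least $M^2/(M+1)$ to the information. A block that starts with the wrong sign does so at information at most $\min(L,T)$. In terms of the second test, the loss is therefore at most
$$\frac{(M+1)(M+2)}{M^2}\,N+T\,\mathbb 1_W+O\big(1+\min(L,T)\big).$$
The law of this quantity depends on $\theta$ only through $x_c$. By (B4), $\int\mathbb E_x\min(L,T)\,dx=O(\sqrt T)$. Integrating against $g_c$, applying Lemma 4(i), and summing over $c$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

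**Upper bound.** Run frames, and examine the open comparisons after $n=1,2,4,\dots$ frames. Give a verdict when
$$|\hat\theta_i-\hat\theta_{i'}|\ge2\sqrt{\ln(T/n)/n}.$$
Once no comparison is open, keep an assignment that is stable for the verdicts.

The difference of quotes has variance $2/n$. A wrong verdict at stage $n$ therefore has probability at most $(n/T)e^{-nx^2/4}$, whose integral over $x$ is $O(\sqrt n/T)$. The probability of staying open integrates to at most $4\sqrt{\ln(T/n)/n}$, and the next stage takes $O(n)$ slots. All gaps have bounded densities, so
$$U(T)=O\Big(\sum_{n=1,2,4,\dots\le T}\sqrt n\,\big(1+\sqrt{\ln(T/n)}\big)\Big)=O(\sqrt T).$$

**Lower bound.** Choose $c$ with $\Gamma_c>0$. Let the order of $\theta$ resolve a critical tie of $c$, with $|x_c|\le T^{-1/2}$. Obtain $\theta^*$ by exchanging the two entries.

The laws of the run under $\theta$ and $\theta^*$ have relative entropy at most $Tx_c^2\le1$. The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ [13, Thm. 14.2]. No assignment is stable for both vectors. In each slot, the two probabilities of instability therefore sum to at least $1/(2e)$.

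The integral of $\min\{f(\theta),f(\theta^*)\}$ over these $\theta$ is $(2\Gamma_c+o(1))T^{-1/2}$. Hence $U(T)=\Omega(\sqrt T)$. ∎

## Appendix E: Proof of Proposition 1

Both MUs send an offer in every slot. The run is thus determined by the seed and the signs of $\hat\theta_1-\hat\theta_2$. Consider the history in which all these signs are positive. Along it, MU 1 is accepted only on a zero bid.

The increments of its counter total at most $H=1+\ln\min\{T,\epsilon^{\mathrm e}\}$, so the counter crosses the threshold at most $H/\epsilon^{\mathrm a}$ times. Each crossing, like the initial estimate of zero, yields at most one acceptance followed by a geometric number of repeats. MU 1 therefore receives at most $(1+H/\epsilon^{\mathrm a})/(1-\lambda)$ slots in expectation.

For a large constant $A$, it receives at most $D=AH$ slots with probability at least $1/2$ over the seed. For such a seed, the information along this history never exceeds $D$.

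Now let the gap be $-y<0$, so that MU 1 is the cheaper one. By Lemma 2, the run follows this history with probability at least $\mathbb P_{-y}(B>0\text{ on }[1/2,D])$. In that case at least $T-D$ slots are unstable.

By (2), this probability integrates over $y>0$ to at least $1/(4\sqrt\pi D)$. Choose $\eta$ such that the density of the gap is at least $\Gamma/2$ on $[-\eta,0)$. The range $y>\eta$ contributes $O(e^{-D\eta^2/2})$ to the integral, which is negligible once $A$ is large. Hence $U(T)=\Omega(T/H)$. ∎
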